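# The Price of Representative Ranking in Latent Opinion Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

Platforms that host public discussion rank comments by scores such as civility or bridging. They can protect minority viewpoints by requiring the top $k$ comments to satisfy *justified representation* (JR), but in the worst case this forfeits the entire score. Existing guarantees for arbitrary scores assume, for example, that users form tight clusters or approve comments independently. We show that neither assumption is needed in latent factor models of approval. If users are drawn from a mixture of a few Gaussians, the worst-case price of JR is $e/(e-1)+o(1)\approx1.58$, taken over all dimensions, dispersions, comments and scores. The price remains bounded for all log-concave clusters. For Gaussian clusters, we also construct a single ranking in which every prefix satisfies JR and every long prefix retains about a third of the optimal score or more. The main ingredient is a sharp inequality: under any Gaussian measure, the probability of lying in exactly one of $k$ halfspaces of polynomially small measure is at most $1/e+o(1)$.

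## 1 Introduction

A deliberative conversation should be of high quality, and it should give a hearing to every widely held view. Online platforms pursue the first goal by ranking comments with a score, such as the output of a civility classifier. To secure the second, Revel et al. (2025) proposed maximizing that score subject to justified representation (Aziz et al., 2017). The proposal is only viable if the *price of JR*, the ratio between the unconstrained and constrained optima, is small.

When is it small? Revel et al. show that the price is unbounded in general and close to one when users form a few nearly unanimous groups. Their bound for Mallows mixtures weakens as the groups spread out, and can become vacuous. Yet their simulations find a price that rises with dispersion and then falls again. This leaves open whether representation is affordable in a public whose members really disagree.

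We answer this question in the setting suggested by their experiments, where approvals are obtained by thresholding a model's predictions. In a latent factor model, each user is a point in an opinion space and each comment is approved by a halfspace of users. We restrict only the shape of the clusters. Their locations and spreads, the dimension, the comments and the scores may all be adversarial. We make three contributions:

1. **A bounded price without homogeneity.** For up to $\Omega(k)$ log-concave clusters, the price of JR is at most an absolute constant (§5.1).
2. **The sharp price for Gaussian clusters.** Our main result is that the worst-case price converges to $e/(e-1)$, and that a simple local search attains this guarantee (§5.2). The proof rests on two Gaussian inequalities that may be of independent interest (§5.3).
3. **From sets to rankings.** Revel et al. ask how to combine a score with representation in a full ranking. For Gaussian clusters, we give one ranking that satisfies JR at every depth $k$, at price at most $3+o(1)$ (§6).

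## 2 Related work

Elkind et al. (2022) show that the price of JR for total approval is $\Theta(\sqrt k)$. Revel et al. (2025) study arbitrary scores and prove a bound of $k/(k-\gamma)$ for $\gamma$ cohesive groups. Boehmer et al. (2026) obtain a price of $4/3$ for arbitrary profiles by weakening the axiom, so that groups who support low-scoring candidates are owed less. We keep the axiom intact. Proportional rankings, without an exogenous score, were studied by Skowron et al. (2017).

Bredereck et al. (2019) observed experimentally that far fewer than $k$ candidates usually suffice for JR. The closest theoretical explanation is due to Elkind et al. (2023), who show that $k/2$ suffice when all approvals are independent and equally likely. That model is a special case of ours. We show that $(1/e+o(1))k$ suffice under every Gaussian correlation structure.

Our $1/e$ inequality is a Gaussian counterpart of a theorem of Fox, Kwan and Sauermann (2021) on polynomials with nonnegative coefficients in sparse Bernoulli variables. The main difficulty here is that correlations can be negative. We address it with an analogue of Talagrand's positivity principle. The general form of that principle requires randomly perturbing the system (Panchenko, 2007), which would change the probability we wish to bound. Our version needs no perturbation. Its proof uses a diffusion of the kind associated with Hessian metrics (Kolesnikov, 2014) and the forward and backward martingales of Lyons and Zheng (1988). It was motivated by the convex-order inequality of Hargé (2004). Conditioning on a noisy copy of a Gaussian vector is an idea we borrow from stochastic localization (Eldan, 2013).

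## 3 Problem Setting

### 3.1 Model

An instance $\mathcal I$ consists of a probability measure $\mu$ on users, a set $[m]$ of comments, and a size $k\le m$. The users who approve comment $i$ form a set $H_i$. A profile of $n$ users is the case where $\mu$ is uniform on $n$ points.

**Definition 1 (Latent instance).** An instance is *latent* if users are points of $\mathbb R^d$ and $H_i=\{x:\langle a_i,x\rangle>b_i\}$ for some $a_i\in\mathbb R^d$ and $b_i\in\mathbb R$. It has *$\gamma$ Gaussian* (or *log-concave*) *clusters* if $\mu$ is a mixture of $\gamma$ Gaussian (or log-concave) measures.

Thresholding the predictions of a linear or logistic matrix factorization gives a latent instance. Since $d$ is unrestricted, Gaussian clusters cover every mixture of multivariate probit models, with or without independent noise.

### 3.2 Justified Representation and Its Price

**Definition 2 (Justified representation).** A set $S\subseteq[m]$ is *$k$-justifying* if $\mu(H_i\setminus\bigcup_{j\in S}H_j)<1/k$ for every comment $i$. It satisfies *JR* if, in addition, $|S|=k$.

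A scoring rule $f$ gives each comment a nonnegative score, and $f(S)=\sum_{i\in S}f(i)$. The price of JR is
$$P(\mathcal I,f)=\frac{\max\{f(S):|S|=k\}}{\max\{f(S):S\text{ satisfies JR}\}},$$
where $0/0=1$.

## 4 The General Price of JR

We begin by identifying the quantity that governs the price. For $i\in S$, let $p_i=p_i(S)$ be the mass of users who approve $i$ and no other member of $S$. We call this the *exclusive support* of $i$. Let $p_0=p_0(S)$ be the mass of users who approve no member of $S$. Proofs of all numbered results appear in Appendix A.

Consider the following local search, started from the empty set. While possible, add a comment whose unrepresented supporters have mass at least $1/k$, or delete a comment whose exclusive support is below $1/k$.

**Proposition 1.**

*(a) Local search returns a $k$-justifying set $S$ with $p_i(S)\ge1/k$ for all $i\in S$. With $n$ users it takes at most $2n$ steps.*

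*(b) If some $k$-justifying set has size $q<k$, then $P(\mathcal I,f)\le k/(k-q)$ for every $f$.*

*(c) Suppose that $q\le k$ comments each have exclusive support at least $1/k$. Give them score $0$, and add $k$ comments of score $1$ that nobody approves. The resulting instance has price $k/(k-q)$.*

In (a), we have $|S|\le k\sum_{i\in S}p_i$. Representation is therefore expensive only if almost every user can approve *exactly one* of many comments. Low dimension does not prevent this. If users are uniform on a circle, halfplanes cut out $k$ disjoint arcs of mass $1/k$, and the price is infinite.

## 5 The Price of JR in a Clustered Setting

### 5.1 Clusters as Log-Concave Distributions

Log-concave measures include Gaussians, Laplace distributions and uniform distributions on convex bodies. None of them can be divided up like the circle, in any dimension.

**Theorem 1.** *There is an absolute constant $c>0$ such that every latent instance with $\gamma\le ck$ log-concave clusters has $P(\mathcal I,f)\le1/c$ for every $f$.*

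The price can be as large as $2$. Let $\mu$ be uniform on $\{x\in\mathbb R^d:|x_i|+|x_j|\le1\text{ for all }i\ne j\}$. This body consists of a unit cube and $2d$ disjoint caps $\{\pm x_i>1/2\}$, each of volume $1/(2d)$. Proposition 1(c) applies with $q=2d$ and $k=4d$.

### 5.2 Clusters as Gaussian Distributions

**Theorem 2.** *Fix $\delta\in(0,1/2)$. The supremum of $P(\mathcal I,f)$, over all scoring rules and all latent instances with $\gamma\le k^{1-2\delta}$ Gaussian clusters, converges to*
$$\frac{e}{e-1}$$
*as $k\to\infty$. Local search, completed with the highest-scoring comments, achieves the upper bound. The lower bound holds already for $\gamma=1$.*

Thus, for large $k$, about 63% of the slots can always be filled by score alone. The algorithm needs only the approvals, and not the embedding or the clusters.

Theorem 2 follows from a bound on exclusive support. Write $\psi(p)=p\log(1/p)$. This function is concave on $[0,1]$, with maximum $1/e$.

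**Theorem 3.** *For every $\delta>0$ there is a sequence $\varepsilon_k\to0$ such that, for every Gaussian measure in any dimension and every set $S$ of at most $k$ open halfspaces,*
$$\sum_{i\in S:\ p_i\le k^{-\delta}}p_i\ \le\ \psi(p_0)+\varepsilon_k .$$

For a Poisson variable $N$, we have $\Pr(N=1)=\psi(\Pr(N=0))$. So, asymptotically, no arrangement of rarely approved comments has more exclusive support than an independent one.

### 5.3 Two Gaussian Inequalities

Let $X$ be a standard Gaussian vector. Consider at most $k$ halfspaces $\{\xi_i>0\}$, where $\xi_i(x)=\langle v_i,x\rangle-r_i$ and $|v_i|=1$. The first inequality handles nonnegative correlations. It is an equality for independent halfspaces.

**Lemma 1.** *If $\langle v_i,v_j\rangle\ge0$ for all $i,j$, then $\prod_i(1+p_i/p_0)\le1/p_0$.*

The second says that negative correlations rarely matter near the boundary of the unrepresented region. Let $M(x)=\max_i\xi_i(x)$, let $I(x)$ be the smallest maximizing index, and put $R=\sqrt{\log k}$, where $k\ge3$.

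**Lemma 2.** *There is an absolute constant $C$ such that, for all $D\ge1$ and $\eta\in(0,1)$,*
$$\Pr\Big(M(X)\le \tfrac DR,\text{ and some }j\text{ has }\xi_j(X)\ge-\tfrac DR\text{ and }\langle v_j,v_{I(X)}\rangle<-\eta\Big)\le\frac{CD}{\eta R^{1/12}} .$$

To prove Theorem 3, we reveal $X$ up to a small amount of noise. By Lemma 2, the comments that remain in contention have almost nonnegative correlations, so Lemma 1 can be applied conditionally.

Lemma 1 alone gives a guarantee for short feeds.

**Corollary 1.** *Suppose there is one Gaussian cluster and the variables $\langle a_i,x\rangle$ are nonnegatively correlated. If local search returns $q\ge2$ comments, then $q\le k(1-1/q)^{q-1}$. For $k=8$, the size used by Revel et al., this gives $q\le3$ and a price of at most $8/5$.*

## 6 From Sets to Rankings

Readers stop at different depths, so a ranking should be representative at every depth. The *greedy order* lists all comments by repeatedly choosing the one with the most unrepresented supporters. GreedyCC, the algorithm used by Revel et al., follows this order until its set is $k$-justifying and then selects by score.

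**Theorem 4.** *For every $\gamma$ there is $k_0$ such that the following hold for all latent instances with $\gamma$ Gaussian clusters and all scoring rules.*

*(a) For $k>k_0$, the first $\lfloor2k/3\rfloor$ comments of the greedy order are $k$-justifying. Hence GreedyCC obtains at least a third of the unconstrained optimal score.*

*(b) There is one ranking whose first $k$ comments, for every $k\le m$, satisfy JR and include the $\max(0,\lfloor k/3\rfloor-k_0)$ highest-scoring comments.*

Our guarantees also hold for finite samples of users.

**Proposition 2.** *Draw $n\ge dK^4$ users independently from the Gaussian mixture. With probability tending to one as $K\to\infty$, the upper bound of Theorem 2 and both parts of Theorem 4 hold for the sampled profile for all $k\le K$, after enlarging the error term and $k_0$. This is so even if comments and scores are chosen after seeing the sample.*

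## 7 Discussion

Representation can be affordable even when users within a group disagree widely. It is enough that each group is log-concave in opinion space. For Gaussian groups, independent approvals are asymptotically the worst case.

**Limitations.** Our results are theoretical and concern the approvals generated by the model, which may differ from users' true opinions. The error term in Theorem 3 decays only as a small power of $1/\log k$, and the constant in Theorem 1 is not explicit. For nearly unanimous clusters, the bounds of Revel et al. are stronger than ours. No analogue holds for extended JR: if everyone approves the same $k$ comments of score zero and nothing else, that axiom forces all of them.

**Future work.** It remains to find the sharp constants for log-concave clusters and for rankings, and the sharp Gaussian price for small $k$ under arbitrary correlations.

## Impact Statement

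These results limit how much of its objective a platform must give up to guarantee JR. JR is a minimal requirement, and satisfying it does not by itself make a discussion inclusive.

## References

- Aziz, H., Brill, M., Conitzer, V., Elkind, E., Freeman, R., and Walsh, T. Justified representation in approval-based committee voting. *Social Choice and Welfare*, 2017.
- Bakry, D., Gentil, I., and Ledoux, M. *Analysis and Geometry of Markov Diffusion Operators*. Springer, 2014.
- Blumer, A., Ehrenfeucht, A., Haussler, D., and Warmuth, M. Learnability and the Vapnik–Chervonenkis dimension. *JACM*, 1989.
- Boehmer, N., Dong, C., Kreisel, L., and Utke, M. Approval-based multiwinner voting with candidate qualities. arXiv:2609.08830, 2026.
- Bredereck, R., Faliszewski, P., Kaczmarczyk, A., and Niedermeier, R. An experimental view on committees providing justified representation. *IJCAI*, 2019.
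- Chernozhukov, V., Chetverikov, D., and Kato, K. Detailed proof of Nazarov's inequality. arXiv:1711.10696, 2017.
- Eldan, R. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *GAFA*, 2013.
- Elkind, E., Faliszewski, P., Igarashi, A., Manurangsi, P., Schmidt-Kraepelin, U., and Suksompong, W. The price of justified representation. *AAAI*, 2022.
- Elkind, E., Faliszewski, P., Igarashi, A., Manurangsi, P., Schmidt-Kraepelin, U., and Suksompong, W. Justifying groups in multiwinner approval voting. *Theoretical Computer Science*, 2023.
- Fox, J., Kwan, M., and Sauermann, L. Combinatorial anti-concentration inequalities, with applications. *Math. Proc. Cambridge Philos. Soc.*, 2021.
- Fradelizi, M. and Guédon, O. A generalized localization theorem and geometric inequalities for convex bodies. *Advances in Mathematics*, 2006.
- Hargé, G. A convex/log-concave correlation inequality for Gaussian measure and an application to abstract Wiener spaces. *Probab. Theory Related Fields*, 2004.
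- Kolesnikov, A. Hessian metrics, CD(K,N)-spaces, and optimal transportation of log-concave measures. *Discrete Contin. Dyn. Syst.*, 2014.
- Lyons, T. and Zheng, W. A crossing estimate for the canonical process on a Dirichlet space and a tightness result. *Astérisque*, 1988.
- Panchenko, D. A note on Talagrand's positivity principle. arXiv:0708.2453, 2007.
- Qin, M., Yao, P., Zhao, M., and Zhou, H. Fooling thresholds of halfspaces. arXiv:2609.21329, 2026.
- Revel, M., Milli, S., Lu, T., Watson-Daniels, J., and Nickel, M. Representative ranking for deliberation in the public sphere. *ICML*, 2025.
- Skowron, P., Lackner, M., Brill, M., Peters, D., and Elkind, E. Proportional rankings. *IJCAI*, 2017.

## A Proofs

Throughout, $C$ denotes an absolute constant that may change between occurrences. We use the notation of §5.3 and write $\|x\|_*=\max_i|\langle v_i,x\rangle|$.

A *$\theta$-copy* of $X$ is $Z=X\cos\theta+G\sin\theta$, where $G$ is an independent standard Gaussian vector and $0<\theta\le\pi/2$. Given $Z$, the vector $X$ is Gaussian with mean $Z\cos\theta$ and covariance $\sin^2\theta\,\mathrm{Id}$. We need four standard facts.

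- **(G1)** $\mathbb E\|X\|_*\le2R$ and $\Pr(\|X\|_*>2R)\le2/k$.
- **(G2)** For a scalar or vector function $F$ in the Gaussian Sobolev space $W^{1,2}$ and $s\in\{1,2\}$, we have $\mathbb E|F(X)-F(Z)|^s\le\theta^s\,\mathbb E\|\nabla F(X)\|_{\rm HS}^s$. This follows by integrating along the rotation from $X$ to $Z$.
- **(G3)** For measurable $B$, we have $\mathbb E[\Pr(X\in B\mid Z)^2]\le\Pr(X\in B,Z\in B)\le\Pr(X\in B)^{2/(1+\cos\theta)}$. These follow from the Hermite expansion and hypercontractivity (Bakry et al., 2014). The exponent is at least $1+\theta^2/4$.
- **(G4)** $\Pr(|M(X)|\le t)\le CRt$ for all $t\ge 0$. This is Nazarov's inequality (Chernozhukov et al., 2017).

### A.1 Proof of Proposition 1

(a) Exclusive supports take finitely many values. Choose $\kappa>0$ strictly separating the values below $1/k$ from the others. Every step strictly increases $1-p_0(S)-\kappa|S|$, so the search terminates, and its output has the stated properties. With $n$ users, take $\kappa=(\lceil n/k\rceil-\frac12)/n$. The potential starts at $0$, never exceeds $1$, and rises by at least $1/(2n)$ per step.

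(b) Add the $k-q$ highest-scoring comments and pad to size $k$. The set satisfies JR and has at least a $(k-q)/k$ fraction of the optimal score.

(c) A set of size $k$ satisfies JR exactly when it contains all $q$ comments. ∎

### A.2 Proof of Theorem 1

For closed convex sets $K_1,K_2,K_3$, let $E_1=(K_2\cap K_3)\setminus K_1$, and define $E_2,E_3$ symmetrically. These three sets are disjoint.

**Claim.** *There is an absolute $\epsilon>0$ such that no log-concave probability measure gives each of $E_1,E_2,E_3$ mass greater than $1/3-2\epsilon$.*

We use the localization theorem of Fradelizi and Guédon (2006). Consider the log-concave probability measures $\nu$ on a compact convex set that satisfy $\int h_1\,d\nu\ge0$ and $\int h_2\,d\nu\ge0$. If $h_1,h_2,h_3$ are upper semicontinuous and this class is nonempty, then $\int h_3\,d\nu$ is maximized by a measure whose support has dimension at most two.

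Suppose a measure gives each $E_a$ mass greater than $t$. Choose compact subsets $E_a'\subseteq E_a$ with the same property, condition on a ball containing them, and take $h_a=\mathbf 1_{E'_a}-t$. We obtain a log-concave measure of dimension at most two that gives each $E_a$ mass at least $t$. By taking a product with a Gaussian if necessary and applying an affine map, we may assume that it is isotropic on $\mathbb R^2$.

If the claim fails, there are such planar examples with $t\to1/3$. Isotropic log-concave measures on $\mathbb R^2$ form a compact set in total variation. By Blaschke's selection theorem, the indicators of the $K_a$ converge almost everywhere, along a subsequence, to indicators of convex sets. In the limit, each $E_a$ has mass $1/3$.

Let $\Omega$ be the interior of the limiting support, and ignore null sets. Within $\Omega$, the set $E_1=K_2\cap K_3$ and its complement $K_1$ are both convex. Hence $E_1$ is the intersection of $\Omega$ with a halfplane, and so are $E_2$ and $E_3$. Choose a point of $\Omega$ on the line bounding $E_1$ that lies on no different bounding line. Just across that line is $E_2$ or $E_3$, which must therefore be bounded by the same line. Two of the sets then cover $\Omega$, a contradiction. This proves the claim.

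Now fix one cluster and a set $S$ of comments, and measure exclusive support within that cluster. The supports that are at most $\epsilon$ sum to at most $1-\epsilon$. Otherwise, those comments could be split into three classes, each of total exclusive support greater than $(1-\epsilon)/3-\epsilon$. Letting $K_a$ be the set of users who approve nothing in class $a$ would contradict the claim.

Let $S$ be the output of local search. At most $\gamma/\epsilon$ of its members have exclusive support above $\epsilon$ in some cluster. The others have total exclusive support at most $1-\epsilon$ under $\mu$. Hence $|S|\le\gamma/\epsilon+(1-\epsilon)k$. With $c=\epsilon^2/2$, this is at most $(1-\epsilon/2)k$, and the price is at most $2/\epsilon\le1/c$. ∎

### A.3 Proofs of Lemma 1 and Corollary 1

Note that $p_0>0$, since all $\xi_i$ are negative at a large negative multiple of $\sum_jv_j$.

For $\beta>0$, let $\chi_i=1/(1+e^{\beta\xi_i})$. The function $\log\chi_i$ is concave, and its gradient is a bounded negative multiple of $v_i$. Define
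$$g(t,x)=\mathbb E\prod_j\chi_j(x+\sqrt tX),\qquad g_i(t,x)=\mathbb E\prod_{j\ne i}\chi_j(x+\sqrt tX),\qquad \Phi=\log g+\sum_i\log\frac{g_i}{g}.$$
Then $\Phi(0,\cdot)=0$. Put $w_0=\nabla\log g$ and $w_i=\nabla\log(g_i/g)$. Since $g$ and the $g_i$ solve the heat equation,
$$\big(\partial_t-\tfrac12\Delta\big)(g\Phi)=\tfrac12\,g\Big(\sum_{i\ge1}|w_i|^2-|w_0|^2\Big).\tag{1}$$
We show that the right side is nonpositive.

Fix $t>0$ and $x$. Let $\nu$ and $\nu_i$ be the probability measures obtained by weighting $N(x,t\,\mathrm{Id})$ by $\prod_j\chi_j$ and $\prod_{j\ne i}\chi_j$, respectively. Set
$$\alpha_i=\mathbb E_\nu|\nabla\log\chi_i|=\mathbb E_{\nu_i}|\nabla\chi_i|\,/\,\mathbb E_{\nu_i}\chi_i .$$
Then $w_0=-\sum_i\alpha_iv_i$. The hypothesis on inner products gives $|w_0|^2\ge\sum_i\alpha_i^2$.

Differentiating the Gaussian density instead gives
$$t\,w_i=\mathbb E_{\nu_i}y-\mathbb E_\nu y=-\operatorname{Cov}_{\nu_i}(y,\chi_i(y))\,/\,\mathbb E_{\nu_i}\chi_i .$$
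The potential of $\nu_i$ has Hessian at least $\mathrm{Id}/t$. By the Bakry–Émery gradient bound (Bakry et al., 2014), its Langevin semigroup $Q_s$ satisfies $|\nabla Q_s\ell|\le e^{-s/t}$ for every $1$-Lipschitz $\ell$. Thus
$$|\operatorname{Cov}_{\nu_i}(\ell,\chi_i)|=\Big|\int_0^\infty\mathbb E_{\nu_i}\langle\nabla Q_s\ell,\nabla\chi_i\rangle\,ds\Big|\le t\,\mathbb E_{\nu_i}|\nabla\chi_i| .$$
Taking $\ell$ linear shows that $|w_i|\le\alpha_i$, as required.

The function $g\Phi$ grows at most linearly in $x$, so (1) and Duhamel's formula give $\Phi(1,0)\le0$. As $\beta\to\infty$, we have $g(1,0)\to p_0$ and $g_i(1,0)\to p_0+p_i$. This proves Lemma 1. ∎

For Corollary 1, the lemma gives $(1+1/(kp_0))^q\le1/p_0$. Hence
$$\frac1k\le p_0^{1-1/q}-p_0\le\frac1q\Big(1-\frac1q\Big)^{q-1}.$$
For $k=8$ this fails when $q\ge4$. ∎

We record one more consequence of Lemma 1. Under its hypothesis, if $0\le z_i\le p_i$ and $\sigma=\sum_iz_i^2$, then
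$$\sum_iz_i\le\psi(p_0)+2\sigma^{1/3}.\tag{2}$$
Indeed, $\log(1+s)\ge s-s^2/2$ gives $\sum_i z_i\le\psi(p_0)+\sigma/(2p_0)$, which suffices if $p_0\ge\sigma^{2/3}$. Otherwise, expanding the product in Lemma 1 gives $\sum_{i<j}z_iz_j\le p_0$, and so $(\sum_iz_i)^2\le2p_0+\sigma\le3\sigma^{2/3}$.

### A.4 Proof of Lemma 2

Let $F=\beta^{-1}\log\sum_ie^{\beta\xi_i}$, $U=\nabla F$ and $H=\nabla^2F\succeq0$. The vector $U(x)$ is a convex combination of the $v_i$, and it tends to $v_{I(x)}$ almost everywhere as $\beta\to\infty$. Let $\mathcal E$ be the event in the lemma with $U(X)$ in place of $v_{I(X)}$, and let $J=J(X)$ be its smallest witness $j$. By Fatou's lemma, it suffices to bound $\Pr(\mathcal E)$ uniformly in $\beta$.

We construct a smoothed version $V$ of $U$, and show that on $\mathcal E$ both $\langle v_J,V\rangle$ and $\langle v_J,U-V\rangle$ are rarely below $-\eta/2$.

**Step 1: a diffusion.** Put $\lambda=R^{-1/3}$, $\tau=R^{-1}$ and $A=(\mathrm{Id}+\lambda H)^{-1}$. Consider the generator
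$$\mathcal Lh=\tfrac12\big(\operatorname{div}(A\nabla h)-\langle x,A\nabla h\rangle\big).$$
For fixed $\beta$, the matrix $A\preceq\mathrm{Id}$ is uniformly elliptic and smooth, with bounded derivatives. So $\mathcal L$ generates a nonexplosive diffusion $(X_t)$ that is reversible for the standard Gaussian measure, with Dirichlet form $\frac12\mathbb E\langle\nabla h,A\nabla h\rangle$. Start it at $X_0=X$, and define
$$V(x)=\mathbb E[U(X_\tau)\mid X_0=x].$$
Then $|V|\le1$. The Jacobian of $x+\lambda U(x)$ is $A^{-1}$, so, coordinate by coordinate,
$$\mathcal L\,(x+\lambda U)=-x/2.\tag{3}$$

**Step 2: $\langle v_J,V\rangle$ is rarely below $-\eta/2$.** By Gaussian integration by parts and (G1),
$$\mathbb E\operatorname{tr}H(X)=\mathbb E\langle X,U(X)\rangle\le2R.$$
By the spectral theorem, the coordinates $V_l$ of $V=e^{\tau\mathcal L}U$ satisfy $\sum_l\mathbb E\langle\nabla V_l,A\nabla V_l\rangle\le\mathbb E|U|^2/\tau\le1/\tau$. Since $A\succeq(1+\lambda\operatorname{tr}H)^{-1}\mathrm{Id}$, Cauchy–Schwarz gives
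$$\mathbb E\|\nabla V\|_{\rm HS}\le\sqrt{(1+2\lambda R)/\tau}\le2R^{5/6}.$$
Let $Z$ be a $\theta$-copy of $X$ with $\theta=R^{-11/12}$. By (G2) and Markov's inequality, $|V(X)-V(Z)|\le\eta/4$ except with probability $8/(\eta R^{1/12})$.

For a vector $w$ with $|w|\le1$, let
$$\Xi(w)=\{x: M(x)\le D/R,\text{ and some }j\text{ has }\xi_j(x)\ge-D/R\text{ and }\langle v_j,w\rangle<-\eta/4\}.$$
Suppose that $x$ and $x-tw/|w|$ both lie in $\Xi(w)$, with $t>0$. Using the witness for $x$, we get $D/R\ge-D/R+t\eta/4$. So $\Xi(w)$ meets every line parallel to $w$ in a set of diameter at most $8D/(\eta R)$. Conditioning on $Z$ therefore gives
$$\Pr\big(X\in\Xi(V(Z))\big)\le \frac{CD}{\eta R\sin\theta}.$$
Combining the two estimates,
$$\Pr\big(\mathcal E,\ \langle v_J,V(X)\rangle<-\eta/2\big)\le\frac{CD}{\eta R^{1/12}}.\tag{4}$$

**Step 3: time reversal.** Let $N_t$ be the martingale part of $X_t$. Let $\widehat N_t$ be that of the reversed process $(X_{\tau-t})_{t\le\tau}$, which has the same law. The two drift integrals over $[0,\tau]$ coincide, so
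$$\widehat N_\tau=N_\tau+2(X_0-X_\tau).\tag{5}$$
With an independent Brownian motion $W'$, set
$$W_t=\widehat N_t+\int_0^t\big(\mathrm{Id}-A(X_{\tau-s})\big)^{1/2}\,dW'_s .$$
By Lévy's characterization, $W$ is a standard Brownian motion independent of $X_\tau$. The conditional expectation of $W_\tau$ given the whole path of the diffusion is $\widehat N_\tau$.

This has two consequences. First, Jensen's inequality and (G1) give $\mathbb E\|N_\tau\|_*=\mathbb E\|\widehat N_\tau\|_*\le2R\sqrt\tau$. Applying this and (5) with any $t$ in place of $\tau$, we obtain
$$\mathbb E\|X_t-X_0\|_*\le2R\sqrt t.\tag{6}$$
Second, $Y=(X_\tau+W_\tau)/\sqrt{1+\tau}$ is an $\arctan\sqrt\tau$-copy of $X_\tau$. The function $M$ is $1$-Lipschitz, and the spectral theorem gives $\mathbb E|M(X_\tau)-M(X_0)|^2\le\tau\,\mathbb E\langle\nabla M,A\nabla M\rangle\le\tau$. Together with (G2), this yields
$$\mathbb E|M(Y)-M(X)|\le2\sqrt\tau.\tag{7}$$

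**Step 4: $\langle v_J,U-V\rangle$ is rarely below $-\eta/2$.** By (5), followed by Dynkin's formula applied to (3),
$$\sqrt{1+\tau}\;\mathbb E[Y\mid X]=2X-\mathbb E[X_\tau\mid X]=X+\lambda(V-U)(X)+\frac12\int_0^\tau\mathbb E[X_t\mid X]\,dt .$$
Rearranging,
$$\lambda(V-U)(X)=\sqrt{1+\tau}\;\mathbb E[Y-X\mid X]+\mathrm{err},$$
where
$$\mathrm{err}=\Big(\sqrt{1+\tau}-1-\frac\tau2\Big)X-\frac12\int_0^\tau\mathbb E[X_t-X\mid X]\,dt .$$
By (G1) and (6), $\mathbb E\|\mathrm{err}\|_*\le2R\tau^{3/2}=2R^{-1/2}$.

On $\mathcal E$ we have $\xi_J(X)\ge M(X)-2D/R$, and hence
$$\langle v_J,Y-X\rangle=\xi_J(Y)-\xi_J(X)\le|M(Y)-M(X)|+2D/R .$$
Both $\mathcal E$ and $J$ are determined by $X$. Using (7), we conclude that
$$\mathbb E\big[\mathbf 1_{\mathcal E}\,\langle v_J,(V-U)(X)\rangle_+\big]\le CDR^{-1/2}/\lambda=CDR^{-1/6}.$$
On the part of $\mathcal E$ not covered by (4), we have $\langle v_J,(V-U)(X)\rangle>\eta/2$. By Markov's inequality, that part has probability at most $CD/(\eta R^{1/6})$. ∎

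### A.5 Proof of Theorem 3

Write the Gaussian vector as an affine image of a standard one. Halfspaces of measure zero can be discarded. If some halfspace has measure one, or at most one halfspace remains, the sum is at most $k^{-\delta}$. We may therefore use the notation of §5.3, with at least two halfspaces.

Let $M_2(x)$ be the second largest of the $\xi_i(x)$, counted with multiplicity. Like $M$, it is $1$-Lipschitz. Set
$$T=R^{1/100},\qquad\theta=T/R,\qquad\Delta=T^2/R,\qquad\eta=T^{-4},$$
and let $Z=X\cos\theta+G\sin\theta$ be a $\theta$-copy of $X$. Every $o(1)$ below depends only on $k$ and $\delta$.

**Step 1: the top comment is sensitive to noise.** Let $\mathcal S$ be the set of indices $i$ with $\Pr(I(X)=i)\le k^{-\delta/2}$. There are at most $k^{\delta/2}$ other indices, and they contribute at most $k^{-\delta/2}$ to the sum in the theorem. It thus suffices to bound the probability of
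$$\mathcal O=\{I(X)\in\mathcal S,\ M(X)>0\ge M_2(X)\}.$$
By (G3),
$$\sum_{i\in\mathcal S}\mathbb E\big[\Pr(I(X)=i\mid Z)^2\big]\le\Pr\big(I(X)=I(Z)\in\mathcal S\big)\le k^{-\delta\theta^2/8}=e^{-\delta T^2/8}=o(1).\tag{8}$$

**Step 2: a typical event.** Let $X'=2Z\cos\theta-X$. The pair $(X',Z)$ has the same law as $(X,Z)$. Let $\mathcal T$ be the event that $\|X\|_*,\|Z\|_*\le2R$ and that each of
$$|M(X)-M(Z)|,\quad|M(X')-M(Z)|,\quad|M_2(X)-M_2(Z)|,\quad|\langle v_{I(X)},G\rangle|\sin\theta$$
is at most $\Delta$. Each of these four variables has second moment at most $\theta^2$, by (G2) and the independence of $G$ and $X$. Hence $\Pr(\mathcal T)\ge1-4/k-4/T^2$. Since $2R(1-\cos\theta)\le\Delta$, on $\mathcal T$ we have
$$\xi_{I(X)}(Z)\ge M(X)-2\Delta,\qquad \xi_j(X)+\xi_j(X')\ge2\xi_j(Z)-2\Delta\quad\text{for all }j.\tag{9}$$

Call $Z$ *critical* if $|M(Z)|\le4\Delta$. Suppose that $\mathcal O\cap\mathcal T$ occurs. If $M(X)\le3\Delta$, then $Z$ is critical. Otherwise (9) gives $\xi_{I(X)}(Z)>\Delta\ge M_2(Z)$, so $I(Z)=I(X)$. By (8),
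$$\Pr(\mathcal O,\ Z\text{ not critical})=o(1).\tag{10}$$

**Step 3: removing negative correlations.** Define two sets of indices, both determined by $Z$:
$$\mathcal N=\{j:\xi_j(Z)\ge-7\Delta\},\qquad\mathcal P=\{i\in\mathcal N:\langle v_i,v_j\rangle\ge-\eta\text{ for all }j\in\mathcal N\}.$$
Suppose that $\mathcal T$ occurs and $Z$ is critical. Then $|M(X)|,|M(X')|\le5\Delta$. By (9), we have $I(X)\in\mathcal N$, and $\xi_j(X)\ge-21\Delta$ for every $j\in\mathcal N$. So if $I(X)\notin\mathcal P$, the event of Lemma 2 occurs with $D=21T^2$. Therefore
$$\Pr(Z\text{ critical},\ I(X)\notin\mathcal P)\le CT^6R^{-1/12}+o(1)=o(1).\tag{11}$$

Let $\zeta$ be an independent centered Gaussian variable of variance $\eta\sin^2\theta$. Given $Z$, the variables $\xi_i(X)+\zeta$, for $i\in\mathcal P$, are jointly Gaussian with covariances $(\langle v_i,v_j\rangle+\eta)\sin^2\theta\ge0$.

This shift rarely changes the signs of $M$ and $M_2$. By (G4), $\Pr(|M(X)|\le|\zeta|)\le CR\theta\sqrt\eta=C/T$. For $M_2$ we use random thinning (see, e.g., Qin et al., 2026). Keep each index independently with probability $1/2$. The maximum over the kept indices equals $M_2(X)$ with conditional probability at least $1/4$, so (G4) gives $\Pr(|M_2(X)|\le|\zeta|)\le4C/T$.

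Let $\mathcal B$ be the union of these two events and the event in (11). Then $\Pr(\mathcal B)=o(1)$.

**Step 4: applying Lemma 1.** Define
$$\pi(Z)=\begin{cases}\Pr(\xi_i(X)+\zeta\le0\text{ for all }i\in\mathcal P\mid Z)&\text{if }Z\text{ is critical},\\ \Pr(M(X)\le0\mid Z)&\text{otherwise.}\end{cases}$$
For critical $Z$, the events in the two cases agree outside $\mathcal B$. Hence $|\mathbb E\pi(Z)-p_0|\le\Pr(\mathcal B)$.

For critical $Z$ and $i\in\mathcal P$, let $z_i=\Pr(\mathcal O\setminus\mathcal B,\ I(X)=i\mid Z)$. On this event, $i$ is the only index in $\mathcal P$ with $\xi_i(X)+\zeta>0$. We can thus apply (2) conditionally on $Z$:
$$\Pr(\mathcal O\setminus\mathcal B\mid Z)=\sum_{i\in\mathcal P}z_i\le\psi(\pi(Z))+2\Big(\sum_{i\in\mathcal S}\Pr(I(X)=i\mid Z)^2\Big)^{1/3}.$$
The right side is nonnegative for every $Z$. Taking expectations, and using (8), (10) and Jensen's inequality,
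$$\Pr(\mathcal O)\le\psi(\mathbb E\pi(Z))+o(1)=\psi(p_0)+o(1).$$
The last step uses the uniform continuity of $\psi$. ∎

### A.6 Proof of Theorem 2

Let $S$ be any set of at most $k$ comments. Call a member *exceptional* if its exclusive support within some cluster exceeds $k^{-\delta}$. There are at most $\gamma k^\delta=o(k)$ exceptional members. Apply Theorem 3 to each cluster and average. By the concavity of $\psi$,
$$\sum_{i\in S\text{ not exceptional}}p_i(S)\le\psi(p_0(S))+\varepsilon_k.\tag{12}$$
The output $S$ of local search has $p_i(S)\ge1/k$ for all $i\in S$, and in particular $|S|\le k$. So (12) gives
$$|S|\le\gamma k^\delta+(1/e+\varepsilon_k)k.$$
Proposition 1(b) yields the upper bound.

For the lower bound, let $q=\lfloor k/e\rfloor$ and let $\mu$ be the standard Gaussian measure on $\mathbb R^q$. Take $H_i=\{x_i>r\}$, with $r$ chosen so that $\mu(H_i)=1/q$. Then
$$p_i=\frac1q\Big(1-\frac1q\Big)^{q-1}\ge\frac1{eq}\ge\frac1k .$$
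Proposition 1(c) gives an instance of price $k/(k-q)$, which tends to $e/(e-1)$. ∎

### A.7 Proof of Theorem 4

(a) Number the comments in greedy order, and let $g_1\ge g_2\ge\cdots$ be the masses they newly represent. Let $j\le k$ be the number of $g_t$ that are at least $1/k$. The set $S=[j]$ is $k$-justifying, and we must show that $j\le2k/3$.

Fix a small $\epsilon>0$ and put $\rho=\psi(p_0(S))+\epsilon$. For $1\le\ell\le j-\epsilon k$, let $s=j-\ell+1$ and $G_\ell=g_s+\dots+g_j$, with $G_0=0$. Consider the users who approve none of the first $s-1$ comments. Among them, each of the comments $s,\dots,j$ has support at most $g_s$, and together these comments represent mass $G_\ell$. Since $\mathbf 1[N=1]\ge2\cdot\mathbf 1[N\ge1]-N$ for integers $N\ge0$,
$$\sum_{t=s}^jp_t(S)\ge2G_\ell-\ell g_s .$$
Apply (12) with $\delta=1/4$. The exceptional comments contribute $o(1)$ to the left side, because $p_t(S)\le g_s\le1/s\le1/(\epsilon k)$. So, for large $k$,
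$$2G_\ell-\ell(G_\ell-G_{\ell-1})\le\rho .$$
Rearranging shows that $(G_\ell-\rho/2)/(\ell(\ell-1))$ is nondecreasing for $2\le\ell\le j-\epsilon k$.

Let $\ell_0=\lceil\rho k\rceil$ and $\ell_1=\lfloor j-\epsilon k\rfloor$. If $\ell_1<\ell_0$, then $j\le(1/e+2\epsilon)k+1$ and we are done. Otherwise $G_{\ell_0}-\rho/2\ge\ell_0/(2k)$, so the ratio at $\ell_0$ is at least $1/(2\rho k^2)$. Using $G_{\ell_1}\le1-p_0$ and the tangent bound $\psi(p)\le p+e^{-2}$, we obtain
$$\frac{\ell_1(\ell_1-1)}{k^2}\le2\rho(1-p_0)-\rho^2\le2\rho(1+e^{-2}+\epsilon)-3\rho^2\le\frac{(1+e^{-2}+\epsilon)^2}{3}.$$
As $(1+e^{-2})/\sqrt3<0.66$, we get $j\le2k/3$ once $\epsilon$ is small enough and $k$ exceeds some $k_0(\gamma)$. The score guarantee follows as in Proposition 1(b).

(b) Fill the positions in order. At a position greater than $k_0$ and divisible by three, place the highest-scoring unplaced comment. At every other position, place the first unplaced comment of the greedy order.

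For $k\le k_0$, the prefix consists of the first $k$ greedy comments, which are always $k$-justifying. For $k>k_0$, it contains the first $\lceil2k/3\rceil$ greedy comments, so it satisfies JR by (a). It also contains the $\lfloor k/3\rfloor-\lfloor k_0/3\rfloor$ highest-scoring comments. ∎

### A.8 Proof of Proposition 2

For $|S|\le K$, each of $p_0(S)$ and $p_i(S)$ is the mass of an intersection of at most $K$ open or closed halfspaces. This class of sets has VC dimension $O(dK\log K)$ (Blumer et al., 1989). The expected largest difference between empirical and true mass over the class is therefore $O(\sqrt{dK\log K/n})=o(K^{-5/4})$.

With probability tending to one, all these differences are at most $K^{-5/4}$. On that event, (12) holds for the empirical measure, simultaneously for all $k\le K$ and all sets of at most $k$ halfspaces. The exceptional comments are unchanged, and $\varepsilon_k$ is replaced by another sequence tending to zero. The upper bounds in §A.6 and §A.7 use the population only through (12) and the number of exceptional comments, so they apply to the sample. ∎
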